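# Minimum $k$ Arborescences with Bandwidth Constraints: One Flow Network for All Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** A digraph $G=(V,A)$ with integer weights and positive integer bandwidths is given, together with a positive integer $k$. We construct in polynomial time a single tree on $V$, depending on these data only, which turns the problem of minimum $k$ spanning arborescences with bandwidth constraints into a minimum cost flow problem for every choice of the $k$ sources. It follows that the optimal weights, viewed as functions of the sources chosen from a set of candidates, are up to additive constants exactly the cost functions of single-sink flow problems. In particular, the matroids formed by feasible source sets are exactly the gammoids.

**Key Words.** Digraph, Arborescence, Polymatroid, Subtree hypergraph, Minimum cost flow, Gammoid.

## 1. Introduction.

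Throughout, $G=(V,A)$ is a loopless digraph on $n\ge2$ vertices, possibly with parallel arcs. Each arc $a$ has a positive integer bandwidth $b(a)$ and an integer weight $w(a)$. An *arborescence* is a spanning tree directed away from one vertex, its *source* or *root*. Fix a positive integer $k$. A *root vector* is a nonnegative integer vector $m$ on $V$ whose entries sum to $k$. Let $W(m)$ be the least total weight of $k$ arborescences that together use each arc $a$ at most $b(a)$ times, exactly $m(v)$ of them being rooted at each vertex $v$. If there are no such arborescences, put $W(m)=+\infty$.

Cai, Deng and Wang [5] computed $W(m)$ for one given $m$ by polymatroid intersection. Their motivation was group multicast, where any participant may become a presenter. In that setting the network stays fixed while the sources change, so the object of interest is the whole function $W$. If every message had the same single destination, $W$ would be the cost function of a flow problem. We ask whether delivering every message to *all* vertices produces any further functions. One might expect so, since the model of [5] is built on the graphic matroid, and even the graphic matroid of $K_4$ cannot be described by flows.

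We show that it does not. For a tree $T$ on $V$, not necessarily a subgraph of $G$, consider the following flow problem. Every edge of $T$ supplies $k$ units. An arc $uv$ of $G$ may collect up to $b(uv)$ units from the edges of the $u$–$v$ path of $T$ and deliver them to $v$ at unit cost $w(uv)$. Every vertex $v$ demands $k-m(v)$ units. Our main result is that *for all $G,b,w,k$ there is one tree $T$, computable in deterministic polynomial time, for which the minimum cost of this problem equals $W(m)$ for every root vector $m$*. With lexicographic tie-breaking the flow also gives the arcs of the optimal arborescences.

Earlier work describes $W$ by exchange properties. The feasible root vectors are the integer points of a base polyhedron; see [4] and [12, Section 8.4.1]. Bernáth and Király [2] proved the same for the root vectors of minimum weight, and Takazawa [16] proved that $W$ is M-convex. Flow cost functions form a proper subclass of the M-convex functions, and we show that it is precisely the class that occurs.

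The closest earlier result is due to Bárász, Becker and Frank [1]. Call a vertex set *in-solid* if each of its nonempty proper subsets has larger entering bandwidth. They proved that all in-solid sets are subtrees of one tree, and Bernáth and Pap [3] applied this to unions of arborescences. For $w=0$ our formula for $W$ can be deduced from their theorem (Remark 1), although we have not seen this consequence stated. We borrow their plan of proof: verify the Helly and chordal properties, and recover the tree from $n$ partitions. The new difficulty is that with weights the relevant sets come from exponentially many different subgraphs of $G$, and one tree must serve them all.

Fleischmann, Saranurak, Wang and Zhou [11] recently gave a randomized almost-linear time algorithm for a single root, unit bandwidths and polynomially bounded weights. They use a network of the above shape, with randomly resampled trees, to pack undirected spanning trees. We use their method of compressing it.

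Section 2 presents the network and the algorithm for finding $T$, and Section 3 proves the algorithm correct. Section 4 characterizes the functions $W$ and draws consequences for changing the sources. Section 5 discusses the limits of the result.

## 2. Algorithm.

For $X\subseteq V$, let $E(X)$ be the set of arcs with both ends in $X$ and $\Delta^-(X)$ the set of arcs entering $X$. For a vector $x$ and a set $S$ of its coordinates, $x(S)$ is the sum over $S$. For $x\in\mathbb R^A$ write $d_x(v)=x(\Delta^-(v))$. To *restrict* $x$ to $B\subseteq A$ means to set it to zero outside $B$. Put

$$P=\{x\in\mathbb R^A:\ 0\le x\le b,\ \ x(E(X))\le k(|X|-1)\ \ \forall\,\emptyset\ne X\subseteq V\}.$$

This is an integral polymatroid [6], [14]. Its rank function $f(B)=\max\{x(B):x\in P\}$ is monotone and submodular.

The *load* of $k$ arborescences is the sum of their incidence vectors. By Edmonds' arborescence theorem [7] (see also [5]), an integer vector $x$ is the load of $k$ arborescences with root vector $m$ that respect $b$ if and only if $x\in P$ and $d_x=k-m$. We are therefore led to the linear programs

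$$\mathrm{LP}(d):\qquad \min\{wx:\ x\in P,\ d_x=d\}.$$

Let $T$ be a tree on $V$. A nonempty set $X\subseteq V$ is a *subtree* of $T$ if it induces a connected subgraph. Let $P_T\supseteq P$ be defined like $P$, but with $X$ ranging only over the subtrees of $T$.

For $a\in A$ let $T[a]$ be the edge set of the path of $T$ between the ends of $a$. The network $N(T)$ has a node for each edge of $T$, each arc of $G$ and each vertex of $G$. For every $a\in A$ it has

- an uncapacitated arc of cost $0$ from each $e\in T[a]$ to $a$, and
- an arc of capacity $b(a)$ and cost $w(a)$ from $a$ to the head of $a$.

An *$m$-flow* is a feasible flow in which each edge of $T$ supplies $k$ units and each $v\in V$ demands $k-m(v)$ units. Its *load* $x\in\mathbb R^A$ records the flow through the nodes $a$, so its cost is $wx$.

LEMMA 1. *A vector $x$ is the load of an $m$-flow if and only if $x\in P_T$ and $d_x=k-m$.*

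PROOF. Both statements require $0\le x\le b$ and $d_x=k-m$, so assume these. Then $x(A)=k(n-1)$ is the total supply. By the supply–demand form of Hall's theorem, the amounts $x(a)$ can be brought to the nodes $a$ if and only if $x(\{a:T[a]\subseteq F\})\le k|F|$ for every set $F$ of edges of $T$. If $F$ is the edge set of a subtree $X$, this reads $x(E(X))\le k(|X|-1)$. In general it is the sum of these inequalities over the components of $(V,F)$. □

For $x\in P$, a nonempty set $X$ is *$x$-tight* if $x(E(X))=k(|X|-1)$. Singletons are tight, and the union of two intersecting tight sets is tight [5, Lemma 1].

Let $B\subseteq A$. A *base* of $B$ is a vector $x\in P$ vanishing outside $B$ with $x(B)=f(B)$. A set is *$B$-dense* if it is $y$-tight for some $y\in P$ vanishing outside $B$. The maximal $B$-dense sets are the *blocks* of $B$.

LEMMA 2. *Let $x$ be a base of $B$. The blocks of $B$ are the maximal $x$-tight sets, and they partition $V$. On the set $B^\times$ of arcs of $B$ joining different blocks we have $x=b$. Consequently,*

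$$f(B)=b(B^\times)+\sum_{X\text{ a block of }B}k(|X|-1).\tag{1}$$

PROOF. The maximal $x$-tight sets partition $V$. If $a\in B$ joins two of them, then no tight set contains both ends of $a$. Hence $x(a)=b(a)$, since otherwise $x(a)$ could be increased.

It remains to show that a $B$-dense set $X$ lies in one class of this partition. Let $X$ be $y$-tight, where $y\in P$ vanishes outside $B$, and let $Z_1,\dots,Z_q$ be the classes meeting $X$. The sum of $y$ over the arcs of $E(X)$ joining different classes is at least

$$k(|X|-1)-\sum_i k(|X\cap Z_i|-1)=k(q-1).$$

On these arcs $x\ge y$. Thus $Z_1\cup\dots\cup Z_q$ is $x$-tight, and $q=1$. □

A *price vector* is any $t\in\mathbb R^V$. It gives the arc $uv$ the *profit* $p_t(uv)=t(v)-w(uv)$, so that $p_tx=t\,d_x-wx$. Let $B(t)=\{a:p_t(a)>0\}$. For a real number $\theta$, subtracting $\theta$ from all prices gives $B(t-\theta)=\{a:p_t(a)>\theta\}$.

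We call $x$ *$t$-optimal* if it maximizes $p_tx$ over $P$. Every $x\ge0$ satisfies

$$p_tx\le\int_0^\infty x(B(t-\theta))\,d\theta,\tag{2}$$

with equality exactly when $x$ vanishes on the arcs of negative profit. By the greedy algorithm [6], a vector $x\in P$ is $t$-optimal if and only if it vanishes on those arcs and

$$x(B(t-\theta))=f(B(t-\theta))\qquad\forall\,\theta\ge0.\tag{3}$$

In particular, for $\theta\ge0$, the restriction of a $t$-optimal vector to $B(t-\theta)$ is $(t-\theta)$-optimal and is a base of $B(t-\theta)$.

If $\mathrm{LP}(d)$ is feasible, then by duality there is a price vector $t$ for which its optimal solutions are $t$-optimal. We call such a $t$ a *multiplier* of $\mathrm{LP}(d)$.

**Algorithm A**

*Step 0.* Let $a_1,\dots,a_q$ be the arcs of $G$. Replace $w(a_j)$ by

$$w'(a_j)=(k+1)^q\,w(a_j)+(k+1)^{q-j}.$$

For every ordered pair $u,v$ of distinct vertices add an *artificial* arc $uv$ of bandwidth $k$ and weight $2kn\|w'\|_\infty+1$. Steps 1 and 2 use these modified data.

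*Step 1.* For each $s\in V$ set $d^s(s)=0$ and $d^s(v)=k-1/(2n)$ for $v\ne s$. Find an optimal solution $x^s$ and a multiplier $t^s$ of $\mathrm{LP}(d^s)$.

*Step 2.* For each $s\in V$ find the partition $\mathcal Q_s$ of $V$ into the blocks of $B(t^s)$.

*Step 3.* For distinct $u,v\in V$, let $c(uv)$ be the number of vertices $s$ for which $u$ and $v$ lie in the same member of $\mathcal Q_s$. Return a spanning tree $T$ of the complete graph on $V$ that maximizes $c(T)$.

Each program in Step 1 is feasible, since we may use only the artificial arcs leaving $s$.

## 3. Proof for Algorithm A.

Lemmas 3 and 4 and Theorem 1 hold for arbitrary data. The first lemma is a form of the familiar substitutes property of the greedy algorithm. It says that optimal vectors for different prices can be combined, if each vertex takes its entering arcs from the vector in which its price is lowest.

LEMMA 3. *Let $I$ be a nonempty finite set of integers, and let $x_i$ be $t_i$-optimal for $i\in I$. For $v\in V$ let $i(v)$ be the least index minimizing $t_i(v)$. Then the vector $z$ defined by $z(uv)=x_{i(v)}(uv)$ belongs to $P$.*

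PROOF. Give an arc $a$ with head $v$ the key $(p_{t_{i(v)}}(a),\,i(v))$, and order keys lexicographically. We prove $z(S)\le f(S)$ by induction on $|S|$. An arc whose key has a negative first entry has $z(a)=0$. Since $f$ is monotone, we may assume that $S$ is nonempty and has no such arc.

Let $(\theta,i)$ be the smallest key in $S$, and let $C$ be the set of arcs of $S$ with this key. Put $U=B(t_i-\theta)$. Clearly $C\cap U=\emptyset$.

We claim that $S\setminus C\subseteq U$. An arc $a\in S\setminus C$ with key $(\theta',j)$ satisfies $p_{t_i}(a)\ge\theta'\ge\theta$. If both inequalities were equalities, then $i$ would minimize the price at the head of $a$. This would give $j\le i$, contrary to $(\theta',j)>(\theta,i)$.

By (3), $x_i(U)=f(U)$. Submodularity now gives

$$z(C)=x_i(C)\le f(U\cup C)-f(U)\le f(S)-f(S\setminus C).$$

Adding $z(S\setminus C)\le f(S\setminus C)$ completes the induction. □

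Call a price vector $t$ *light* if some $t$-optimal $x$ satisfies $d_x(v)<k$ for all $v\in V$. Let $\mathcal B$ be the family of all blocks of all the sets $B(t)$ with $t$ light.

LEMMA 4. *Let $X_1,\dots,X_\ell\in\mathcal B$, and let $I_1,\dots,I_\ell$ be subsets of $\{1,\dots,\ell\}$, each with at least two elements. Then the sets $Y_j=\bigcap_{i\in I_j}X_i$ cannot all be nonempty and pairwise disjoint.*

PROOF. Suppose that they are. Let $X_i$ be a block of $B(t_i)$, and let $x_i$ be $t_i$-optimal with $m_i(v):=k-d_{x_i}(v)>0$ for all $v$. After restriction we may assume that $x_i$ is a base of $B(t_i)$. For $v\in X_i$ put

$$g_i(v)=m_i(v)+x_i\big(\Delta^-(v)\cap\Delta^-(X_i)\big).$$

Since $X_i$ is $x_i$-tight,

$$g_i(X_i)=k|X_i|-x_i(E(X_i))=k.\tag{4}$$

Fix $j$ and apply Lemma 3 with $I=I_j$. The resulting vector $z\in P$ satisfies

$$k\le k|Y_j|-z(E(Y_j))=\sum_{v\in Y_j}m_{i(v)}(v)+z(\Delta^-(Y_j)).\tag{5}$$

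Consider an arc $uv$ entering $Y_j$ with $z(uv)>0$. It lies in $B(t_{i(v)})$. As $t_{i(v)}(v)$ is the lowest of the prices at $v$, it lies in $B(t_i)$ for every $i\in I_j$. Since $u\notin Y_j$, it enters $X_i$ for some $i\in I_j$. For this $i$, Lemma 2 gives $x_i(uv)=b(uv)\ge z(uv)$. Hence (5) yields

$$k<\sum_{v\in Y_j}\sum_{i\in I_j}g_i(v).$$

The inequality is strict because the right side also contains the positive terms $m_i(v)$ with $i\ne i(v)$.

Now sum over $j$. Since the $Y_j$ are disjoint, each term $g_i(v)$ occurs at most once. By (4) we obtain $k\ell<\sum_i g_i(X_i)=k\ell$, a contradiction. □

THEOREM 1. *There is a tree on $V$ of which every member of $\mathcal B$ is a subtree.*

PROOF. We use the theorem of Duchet, Flament and Slater (see [1], [10], [15]). It states that a family of nonempty subsets of $V$ consists of subtrees of some tree on $V$ if and only if

1. every subfamily of pairwise intersecting sets has a common element, and
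2. the intersection graph of the family has no chordless cycle of length at least four.

If the first condition fails, take a minimal violating subfamily $X_1,\dots,X_\ell$. Then $\ell\ge3$, and we put $I_j=\{1,\dots,\ell\}\setminus\{j\}$. If the second fails, take a chordless cycle $X_1,\dots,X_\ell$ and put $I_j=\{j,j+1\}$, with indices modulo $\ell$. In both cases the sets $Y_j$ are nonempty and pairwise disjoint, contrary to Lemma 4. □

The family $\mathcal B$ may be exponentially large. We next show that the $n$ partitions of Step 2 control all the blocks we need. In Lemmas 5 and 6, the symbols $A,b,w,P,P_T$ refer to the data modified in Step 0, and $T$ is the output of Algorithm A.

LEMMA 5. *If some $t$-optimal $x$ satisfies $d_x\le k-1/n$, then every block of $B(t)$ is a subtree of $T$.*

PROOF. Every tree $T'$ on $V$ satisfies

$$c(T')\le\sum_{s\in V}\sum_{Z\in\mathcal Q_s}(|Z|-1),$$

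with equality exactly when all these sets $Z$ are subtrees of $T'$. Each $t^s$ is light, so by Theorem 1 the bound is attained. Hence all members of all the $\mathcal Q_s$ are subtrees of $T$.

Moreover $\{s\}\in\mathcal Q_s$. Indeed, the member $Z$ containing $s$ satisfies

$$k(|Z|-1)\le x^s(E(Z))\le d^s(Z)=\big(k-1/(2n)\big)(|Z|-1).$$

Now let $X$ be a block of $B(t)$. We may assume that $X\neq V$ and that $x$ is a base of $B(t)$. Fix $s\notin X$. We claim that $t\le t^s$ on $X$.

Apply Lemma 3 to $(t,x)$ and $(t^s,x^s)$, in this order. The resulting $z\in P$ agrees with $x^s$ on the arcs whose head $v$ satisfies $t^s(v)<t(v)$, and with $x$ on the other arcs. Since $x^s$ is positive only where $p_{t^s}\ge0$, the vector $z$ vanishes outside $B(t)$. By Lemma 2,

$$z(\Delta^-(X))\le x(\Delta^-(X))\quad\text{and}\quad z(E(X))\le k(|X|-1)=x(E(X)).$$

Thus $d_z(X)\le d_x(X)$. But a vertex $v\in X$ with $t^s(v)<t(v)$ would have $d_z(v)=k-1/(2n)>d_x(v)$, while all other vertices of $X$ have $d_z(v)=d_x(v)$. This proves the claim.

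By the claim, the restriction of $x$ to $E(X)$ vanishes outside $B(t^s)$. So $X$ is $B(t^s)$-dense and lies in some $Z_s\in\mathcal Q_s$. As $\{s\}\in\mathcal Q_s$, we have $s\notin Z_s$. Therefore $X=\bigcap_{s\notin X}Z_s$ is a nonempty intersection of subtrees of $T$, and hence a subtree. □

LEMMA 6. *For every root vector $m$ there is an integer vector $x^*\in P$ with $d_{x^*}=k-m$ such that $wx^*\le wy$ for all $y\in P_T$ with $d_y=k-m$.*

PROOF. Put $d=k-m$ and $d'=(1-1/(kn))\,d$. Stars of artificial arcs show that $\mathrm{LP}(d)$ is feasible, and by scaling so is $\mathrm{LP}(d')$. Let $x'$ be an optimal solution and $t$ a multiplier of $\mathrm{LP}(d')$.

The polytope $\{x\in P:d_x\le d\}$ is the intersection of two integral polymatroids, so it is integral [6]. Write $x'$ as a convex combination, with positive coefficients, of its integer points. They are all $t$-optimal, because $x'$ is. Since

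$$x'(A)=k(n-1)-\frac{n-1}{n}>d(V)-1,$$

one of them, say $x^*$, has $x^*(A)=d(V)$. Then $d_{x^*}=d$.

Let $\theta\ge0$. The restriction of $x'$ to $B(t-\theta)$ is $(t-\theta)$-optimal and has in-degrees at most $k-1/n$. By Lemma 5 the blocks of $B(t-\theta)$ are subtrees of $T$. So, by (1) and (3), every $y\in P_T$ satisfies

$$y(B(t-\theta))\le f(B(t-\theta))=x^*(B(t-\theta)).$$

Integrating over $\theta$ and using (2), which is an equality for $x^*$, we get $p_ty\le p_tx^*$. When $d_y=d$, this says that $wy\ge wx^*$. □

We now return to the original data.

THEOREM 2. *Algorithm A runs in deterministic time polynomial in the binary size of $G,b,w,k$. Its output $T$ has the following properties for every root vector $m$.*

(a) *The minimum cost of an $m$-flow in $N(T)$ equals $W(m)$, where the cost is $+\infty$ if there is no $m$-flow.*

(b) *If $W(m)$ is finite, then the lexicographically smallest load of an integral minimum cost $m$-flow is the load of minimum $k$ arborescences with root vector $m$. It is found by one minimum cost flow computation with the costs $w'$.*

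PROOF. If the arborescences exist, then an $m$-flow exists by Lemma 1.

Conversely, suppose that an $m$-flow exists, and let $x$ be the load of an integral $m$-flow that is optimal for $w'$. Integral loads have entries in $\{0,\dots,k\}$. Hence $w'$ orders them strictly, first by $w$ and then lexicographically, and $x$ is the load described in (b).

Take $x^*$ from Lemma 6. Its modified weight is at most $w'x\le kn\|w'\|_\infty$. Since $x^*$ is integral with entry sum $k(n-1)$, using an artificial arc would make its weight exceed this bound. So $x^*$ uses no artificial arc. By Lemma 1 and the integrality of flows, it is the load of an integral $m$-flow in $N(T)$. As $w'x^*\le w'x$, we get $x=x^*\in P$.

Thus $x$ is the load of $k$ arborescences. They have minimum weight because $P\subseteq P_T$. This proves (a) and (b).

For the running time we use Martin's formulation [13]. By Hall's theorem, a vector $0\le x\le b$ lies in $P$ if and only if, for each $r\in V$, every $x(a)$ can be divided between the ends of $a$ so that $r$ receives nothing and each other vertex receives at most $k$. So $\mathrm{LP}(d^s)$ is a linear program of polynomial size, and optimal primal and dual solutions can be found in polynomial time.

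In Step 2, let $x$ be the restriction of $x^s$ to $B(t^s)$. By Lemma 2, two vertices $u,v$ share a block if and only if $\min\{k|X|-x(E(X)):u,v\in X\}=k$. This is a submodular function minimization. Steps 0 and 3 are clearly polynomial. □

REMARK 1. For $w=0$, part (a) also holds for the tree of in-solid sets from [1]. By Lemma 1, an $m$-flow gives $b(\Delta^-(X))+m(X)\ge k$ for all subtrees $X$. Every nonempty set contains an in-solid set of no larger entering bandwidth, so the inequality extends to all nonempty sets. This is Edmonds' condition [7].

REMARK 2. To obtain the arborescences themselves, join a new root to each $v$ by $m(v)$ arcs and decompose the load in (b), for example by Algorithm B of [5].

## 4. Changing the Sources.

Let $S$ be a finite set of candidate sources. Let $F$ be a function from $\{m\in\mathbb Z_{\ge0}^S:m(S)=k\}$ to $\mathbb Z\cup\{+\infty\}$ that is not identically $+\infty$.

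- $F$ is a *broadcast function* if, up to an additive constant, it agrees with $W$ for some $G,b,w$ with $S\subseteq V$. Here $m$ is extended by zeros.
- $F$ is a *flow function* if, up to an additive constant, $F(m)$ is the minimum cost of sending $m(v)$ units from each $v\in S$ to a sink $o\notin S$ in some fixed network with nonnegative integer capacities and costs.

THEOREM 3. *The broadcast functions are exactly the flow functions.*

PROOF. Given a flow function, delete the arcs of capacity zero, and add an arc of bandwidth $k$ and weight $0$ from $o$ to every other node. Any $k$ arborescences contain paths from their roots to $o$, and these paths avoid the new arcs. So $W(m)$ is at least the flow cost. Conversely, an optimal integral flow contains $k$ such paths, and new arcs extend each of them to an arborescence at no cost. Hence the two values agree.

Given a broadcast function, take $T$ from Theorem 2. The uncapacitated arcs of $N(T)$ may be given capacity $k$. Fix $m_0$ with $W(m_0)$ finite, and let $R$ be the residual network of an optimal integral $m_0$-flow. By Theorem 2, $W(m)-W(m_0)$ is the minimum cost of a flow in $R$ with net supplies $m-m_0$.

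Since $R$ has no negative cycle, there is an integer potential $\pi$ such that adding $\pi(u)-\pi(v)$ to the cost of each arc $uv$ makes all costs nonnegative. Make this change. It adds $\pi m-\pi m_0$ to the cost of each of the flows above.

Add a sink $o$ and arcs $vo$ of capacity $m_0(v)$ and cost $0$. Every flow of value $k$ saturates them. Finally, move the supply of each $v\in S$ to a new node, joined to $v$ by an arc of capacity $k$ and cost $\max\pi-\pi(v)$. These arcs contribute $k\max\pi-\pi m$. In the resulting network the minimum cost differs from $W(m)$ by a constant. □

A *gammoid* is a matroid on a set of nodes of a digraph, in which a set is independent if vertex-disjoint paths link it into a fixed set of targets. Call a $k$-subset of $S\subseteq V$ *feasible* if $W$ is finite at its incidence vector.

COROLLARY 1. *The feasible $k$-subsets of $S$, if there are any, are the bases of a gammoid. Every gammoid of rank $k$ arises in this way.*

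PROOF. Apply Theorem 3 to the vectors $m$ with entries $0$ and $1$. To turn a capacitated flow problem into a linking problem, replace each arc by parallel unit arcs, give each source a new entering arc that represents it, and pass to the line digraph. The sink constructed above has entering capacity $k$, so the rank is $k$. For the converse, split each node into an arc of capacity one and join the targets to a sink. □

For instance, the graphic matroid of $K_4$ is not a gammoid, so it never occurs. M-convexity alone does not exclude it.

Suppose next that $k$ presenters are to be replaced by $k$ others, with rerouting allowed. The following theorem assigns successors in advance so that the individual handovers may take place in any order.

THEOREM 4. *Let $r_1,\dots,r_k$ and $r'_1,\dots,r'_k$ be lists of sources whose root vectors $m,m'$ have finite $W$. After a suitable reordering of the second list there are integers $c_1,\dots,c_k$ with the following property. For $J\subseteq\{1,\dots,k\}$, let $m_J$ be the root vector obtained by replacing $r_i$ by $r_i'$ for all $i\in J$. Then*

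$$W(m_J)\le W(m)+\sum_{i\in J}c_i,$$

*with equality for $J=\{1,\dots,k\}$.*

PROOF. Pair $\min\{m(v),m'(v)\}$ occurrences of each vertex $v$ with themselves, and give these pairs $c_i=0$. Let $\varphi$ and $\varphi'$ be optimal integral flows in $N(T)$ for $m$ and $m'$. Decompose $\varphi'-\varphi$ into unit paths and cycles that agree with it in sign on every arc. The paths lead from the remaining new sources to the remaining old ones. They define the other pairs, and $c_i$ is the cost of the corresponding path.

Adding to $\varphi$ the paths with $i\in J$ gives an $m_J$-flow, so the inequality follows from Theorem 2(a). Each cycle has nonnegative cost because $\varphi$ is optimal. Hence $W(m')\ge W(m)+\sum_i c_i$, which gives the equality. □

There are also algorithmic consequences. The second one concerns sources that must be selected in pairs, such as a speaker and an interpreter.

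THEOREM 5. *Let $\sigma=|A|+n\log n$.*

(a) *Start from a root vector with finite $W$. After polynomial preprocessing, each request to replace one source by another can be handled deterministically in $O(\sigma\log\sigma)$ arithmetic operations, for every $k$. Either the request is found infeasible and refused, or the new optimal load is returned.*

(b) *Let $k$ be even, and let a list of pairs of vertices be given, each with an integer fee. In deterministic polynomial time one can choose $k/2$ of the pairs so as to minimize their fees plus the weight of minimum $k$ arborescences rooted at their members (counted with multiplicity), or decide that no choice is feasible.*

PROOF. (a) We compress $N(T)$ as in [11]. Take a centroid decomposition of $T$. For each of its subtrees $C$, with centroid $\gamma$, create a node $(u,C)$ for every $u\in C\setminus\{\gamma\}$. Let $u'$ be the neighbor of $u$ towards $\gamma$. The node $(u,C)$ is entered from the tree edge $uu'$ and, if $u'\ne\gamma$, from $(u',C)$.

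For $a=uv\in A$, the centroid of the smallest $C$ containing $u$ and $v$ lies on their path in $T$. Let the node $a$ be entered from those of $(u,C)$ and $(v,C)$ that exist. All these arcs are uncapacitated and have cost $0$, and they replace the old arcs entering the nodes $a$.

A tree edge $e$ now reaches $a$ exactly when $e\in T[a]$. So the possible loads are unchanged, and the network has size $O(\sigma)$.

Maintain an integral flow optimal for $w'$, together with node potentials that make the residual costs nonnegative. To replace $r$ by $r'$, send one unit along a shortest residual path from $r'$ to $r$ and update the potentials. This takes one run of Dijkstra's algorithm. If there is no such path, the request is infeasible. Theorem 2 gives the claim.

(b) Introduce a $0$–$1$ variable for each pair, and let $m(v)$ be the sum of the variables of the pairs containing $v$. Substitute this into the conservation equations of $N(T)$. These equations imply $m(V)=k$. Every column of the resulting integer matrix has entries of total absolute value two. Integer programs of this form, with bounds on the variables, are solvable in polynomial time by the theorem of Edmonds and Johnson [9]; see [14, Chapter 36]. By Theorem 2, minimizing the fees plus the flow cost solves our problem. □

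## 5. Discussions.

Two classical cases might suggest that the tree need not depend on $k$. Without weights, the tree of Remark 1 works for all $k$. Without bandwidth constraints, the problem reduces to $k=1$, where the sets contracted by the optimum branching algorithm [8] serve all roots. With both weights and bandwidths, however, the dependence on $k$ is unavoidable. Take $V=\{1,2,3\}$ and the following arcs.

| arc | 12 | 21 | 13 | 23 | 31 | 32 |
|---|---|---|---|---|---|---|
| $b$ | 1 | 1 | 2 | 2 | 3 | 3 |
| $w$ | 0 | 0 | 0 | 1 | 1 | 1 |

A tree $T$ on $V$ has exactly one nonadjacent pair, and $P_T$ omits only the inequality of that pair.

- Suppose that the pair is $\{1,2\}$. For $k=1$ and source $3$ we have $W=1$. The load $x(12)=x(21)=1$ has cost $0$.
- Suppose that it is $\{1,3\}$. For $k=2$ and both sources at $2$, the arborescences must use both $23$ and $31$, so $W\ge2$. The load $x(21)=x(31)=1$, $x(13)=2$ has cost $1$.
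- Suppose that it is $\{2,3\}$. For $k=4$ and all sources at $1$ we have $W=+\infty$, since only three units of bandwidth leave $1$. Yet $x(12)=1$, $x(32)=3$, $x(13)=x(23)=2$ is the load of a flow.

So no tree satisfies Theorem 2(a) for $k=1,2,4$ simultaneously.

The theorem also depends on the in-degrees being at most $k$, which is what makes the terms $m_i(v)$ in Lemma 4 positive. It fails for spanning trees with arbitrary prescribed in-degrees. Take $k=1$ and a directed triangle with all bandwidths $2$. For each arc $uv$, the vector with value $2$ on that arc and $0$ elsewhere violates only the inequality of $\{u,v\}$, and no vector of $P$ has the same in-degrees. Thus all three pairs would have to be edges of $T$.

Finally, Algorithm A solves $n$ linear programs, so it gives no speed-up for a single root vector. We do not know whether $T$ can be found in about the time needed for one instance of the problem.
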